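\documentclass{amsart}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\begin{center}
{\LARGE \bf Generic Topological Rigidity at a Simple Zero Eigenvalue of Multivariable Bidirectional Hamiltonian Dynamics\\[27pt]}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.}
We ask what replaces the Hartman--Grobman Theorem for a bidirectional discrete-time Hamiltonian dynamics when zero is a closed loop eigenvalue. Take two smooth systems with $n\geq 2$ states, each with a simple zero eigenvalue and a singularity of fold type. Suppose that the linearization of one of them is observable through the output $\det H_{x\lambda^+}$. If the eigenvalues are distinct, the fold and observability conditions hold for generic cubic terms of the Hamiltonian $H$. We prove that if the systems are topologically conjugate, then they are conjugate by a formal transformation which multiplies the symplectic form by a constant. For real analytic systems this transformation converges. In particular, all closed loop eigenvalues of such systems are topological invariants, and in the analytic case the topological moduli include an arbitrary function of $2n$ variables. The observability assumption cannot be dropped.

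\vspace{8pt}
\noindent
{\small \bf AMS numbers: 37C15, 37J11, 49L20, 93C10, 93C55}

\section{Introduction}

The extremals of a discrete-time optimal control problem obey a Hamiltonian system in which the state runs forward and the costate runs backward. If zero is a closed loop eigenvalue, this system defines a map in neither direction of time. It is only a relation. Navasca \cite{Na03} showed that it still has a local stable manifold, which is Lagrangian and yields a local solution of the Dynamic Programming Equations. Stable manifolds of general hyperbolic relations were constructed by McGehee and Sander \cite{MS96}.

In the invertible case the stable manifold theorem has a companion, the Hartman--Grobman Theorem \cite{Ha82}. It implies that hyperbolic fixed points have finitely many topological types in each dimension. With a zero eigenvalue one cannot expect linearization, but one might expect a short list of nonlinear models, in the manner of $x^+=x^2$. We prove that for $n\geq2$ states the opposite is generically true. Among real analytic systems of fold type, an observable one (Definition \ref{defobs}) is determined by its topological type, up to an analytic canonical transformation and a rescaling of the costate. For $\mathcal C^\infty$ systems the same holds at the level of Taylor series. Thus one zero eigenvalue turns all the other eigenvalues into topological invariants.

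We know of no earlier work on this conjugacy problem. For noninvertible maps, Quandt \cite{Qu86} obtained a Hartman--Grobman theorem on spaces of orbits, and Hubbard and Papadopol \cite{HP94} noted that a superattracting germ need not be topologically conjugate to its leading terms. The closest result, and our main tool, is Melrose's normal form \cite{Me76,Ho85}. It says that relations of fold type have no smooth invariants if the present and the next point may be transformed independently. Its analytic analogue is false, because normalizations of the underlying pairs of involutions diverge in general \cite{Os78,Vo82,Go96}. The convergence in our theorem comes from the requirement that the two transformations be the same. Several other ideas have precedents. That a conjugacy must respect a flow obtained as a limit of iterates is familiar from saddle-nodes \cite{NPT83}. Recovering a state from successive outputs is the method of delay coordinates \cite{Ta81}. Topological rigidity of divergent diagrams, by means of webs, is studied in \cite{DK99}. Kaloshin and Koudjinan \cite{KK21} use Rolle's theorem on accumulating curves to show that a smooth conjugacy of nonintegrable billiards has constant Jacobian to infinite order at the boundary.

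Section 2 describes the dynamics and the hypotheses. Section 3 contains normal coordinates and an inequality for polynomials. The Rigidity Theorem, Theorem \ref{main}, is proved in Section 4. Section 5 exhibits the moduli. In Section 6 we verify the hypotheses for optimal control problems and show by an example that observability is needed.

\section{Nonlinear Dynamics}

All objects are germs at the origin, and smooth means $\mathcal C^\infty$. Let $H(x,y)$ be a smooth function on $\R^n\times\R^n$ with $dH(0)=0$. Its bidirectional dynamics is
\begin{equation}\label{dyn}
x^+=H_y(x,\lambda^+),\qquad \lambda=H_x(x,\lambda^+).
\end{equation}
For the problem of minimizing $\sum l(x_k,u_k)$ subject to $x^+=f(x,u)$, the function $H(x,y)$ is the local minimum over $u$ of $y'f(x,u)+l(x,u)$.

With $y=\lambda^+$, the present point $(x,\lambda)$ and the next point $(x^+,\lambda^+)$ are
\[p(x,y)=(x,H_x),\qquad q(x,y)=(H_y,y).\]
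The pair $(p,q)$ is an embedding, and $p^*\omega=q^*\omega$ for $\omega=\sum dx_i\wedge d\lambda_i$. Both maps have the Jacobian determinant
\[\delta=\det H_{xy}.\]
The finite eigenvalues of (\ref{dyn}) are the roots of $\chi(\mu)=\det(Dq(0)-\mu Dp(0))$. An eigenvector is a nonzero $e\in\mathbb C^{2n}$ with $Dq(0)e=\mu Dp(0)e$, or with $Dp(0)e=0$ for the eigenvalue $\infty$. If zero is a simple root of $\chi$, then $H_{xy}(0)$ has corank one. The kernels of $Dq(0)$ and $Dp(0)$ are then spanned by vectors $e_0=(r,0)$ and $e_\infty=(0,\ell)$.

\begin{definition}\label{defobs}
The Hamiltonian $H$ is of \emph{fold type} if zero is a simple root of $\chi$ and $d\delta(0)$ annihilates neither $e_0$ nor $e_\infty$. It is \emph{observable} if it is of fold type and $d\delta(0)$ annihilates no eigenvector.
\end{definition}

The second condition is the usual eigenvector test for observability, with $\delta$ as the output. The adjugate of $H_{yx}(0)$ is a nonzero multiple of $r\ell'$, so
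\begin{equation}\label{ddelta}
d\delta(0)=\mathrm{const}\cdot D^3H(0)(e_0,e_\infty,\cdot\,),\qquad \mathrm{const}\neq0 .
\end{equation}
This can be any covector. Hence, if the eigenvalues are distinct and one of them is zero, then $H$ is observable for generic cubic terms.

\begin{definition}
A \emph{topological conjugacy} from $H$ to $\tilde H$ is a homeomorphism $h$ of $(\R^{2n},0)$ such that a pair of points near the origin satisfies (\ref{dyn}) for $H$ exactly when its image does so for $\tilde H$. Equivalently,
\begin{equation}\label{conj}
h\circ p=\tilde p\circ k,\qquad h\circ q=\tilde q\circ k
\end{equation}
for some homeomorphism $k$ of $(\R^{2n},0)$. Formal and analytic conjugacies are defined by (\ref{conj}) with formal or analytic diffeomorphisms.
\end{definition}

Objects belonging to $\tilde H$ carry a tilde. The Hamiltonian vector field $X_F$ is defined by $i_{X_F}\omega=dF$. A function or form is \emph{flat} on a set if it vanishes there with all its derivatives.

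\section{Normal Coordinates and an Interpolation Inequality}

Let $H$ be of fold type and $n\geq2$. Then $p$ and $q$ are Whitney folds along the same hypersurface $\Sigma=\{\delta=0\}$. We use the following known result, in which $\omega_0$ is the standard symplectic form on $\R^{2n-2}$.

\begin{theorem}[Melrose \cite{Me76}; see {\cite[Section 21.4]{Ho85}}]\label{melrose}
Let $p,q:(\R^{2n},0)\to(\R^{2n},0)$ be smooth folds such that $(p,q)$ is an embedding and $p^*\omega=q^*\omega$. There are smooth coordinates $(s,t,w)$ in the source and two smooth charts $(\xi,a,w)$ and $(\eta,b,v)$ in the target, all centered at $0$, such that
\[\omega=da\wedge d\xi+w^*\omega_0=db\wedge d\eta+v^*\omega_0,\]
and
\begin{equation}\label{nf}
p=(s^2,t,w)\ \text{ in the first chart},\qquad q=(s^2,t-s,w)\ \text{ in the second}.
\end{equation}
\end{theorem}

Put $X=\partial_a=X_\xi$ and $Y=\partial_b=X_\eta$, and let
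\[\Sigma_-=p(\Sigma)=\{\xi=0\},\qquad \Sigma_+=q(\Sigma)=\{\eta=0\},\qquad \beta=\omega(X,Y)=Y\xi=-X\eta .\]
Let $\Psi$ be the symplectic map given by $(\eta,b,v)\circ\Psi=(\xi,a,w)$.

The kernel of $Dq(0)$ is spanned by $\partial_s+\partial_t$, which $Dp(0)$ sends to $X$. Since zero is a simple root of $\chi$, this vector is not in the image $\{d\eta=0\}$ of $Dq(0)$. Thus $\beta(0)\neq0$, and $\Sigma_+$ is a graph $a=a_0(\xi,w)$. We subtract $a_0(\xi,w)$, $a_0(\eta,v)$ and $a_0(s^2,w)$ from $a$, $b$ and $t$, respectively. This preserves (\ref{nf}), $X$, $Y$ and $\Psi$. Now
\[\Sigma_+=\{a=0\},\qquad \Sigma_-=\{b=\tau(\eta,v)\}\]
for a smooth function $\tau$.

The intersection $N=\Sigma_-\cap\Sigma_+$ is a symplectic manifold of dimension $2n-2$, and $X,Y$ span the symplectic complement of $TN$. Both $w$ and $v$ are symplectic charts on $N$. Define a symplectic map $\Phi$ of $N$, a function $\theta$ on $N$, and a map $\Theta:N\to\R^{2n-2}$ by
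\[v\circ\Phi=w,\qquad \theta=b/\beta,\qquad \Theta=(\theta,\ \theta\circ\Phi,\ \ldots,\ \theta\circ\Phi^{2n-3}).\]

\begin{lemma}\label{obs}
If $H$ is observable, then $\Theta$ is a local diffeomorphism.
\end{lemma}

\begin{proof}
The matrix $D\Theta(0)$ is the observability matrix of the pair $(D\Phi(0),d\theta(0))$, and $d\theta(0)=db/\beta(0)$. So it is enough to show that $db(\zeta)\neq0$ for each complex eigenvector $\zeta$ of $D\Phi(0)$. If $\mu$ is its eigenvalue, then $dw(\zeta)=\mu\,dv(\zeta)$. Let $e$ have the components $(-\mu\,db(\zeta),0,dw(\zeta))$ in the coordinates $(s,t,w)$. By (\ref{nf}), $Dp(0)e=\zeta$ and $Dq(0)e=\mu\zeta$. Hence $e$ is an eigenvector of (\ref{dyn}). Since $d\delta(0)$ is a multiple of $ds$, we get $\mu\,db(\zeta)\neq0$.
\end{proof}

The involutions that exchange the sheets of $p$ and of $q$ are $\sigma_p=(-s,t,w)$ and $\sigma_q=(-s,t-2s,w)$. Their product is the shear
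\[T=\sigma_q\circ\sigma_p:(s,t,w)\mapsto(s,t+2s,w).\]
We shall follow two hypersurfaces under its iterates, namely
\[Z_1=p^{-1}(\Sigma_+)=\{t=0\},\qquad Z_2=q^{-1}(\Sigma_-)=\{t=s+\tau(s^2,w)\}.\]

The proof of convergence uses a standard consequence of Hermite's interpolation formula.

\begin{lemma}\label{hermite}
There is $K\geq1$ with the following property. If $d\geq1$ and a complex polynomial $P$ of degree at most $d$ satisfies $|P^{(j)}(2m)|\leq j!$ for $0\leq m\leq4$ and $0\leq j\leq d/5$, then its coefficients are bounded by $K^d$.
\end{lemma}

\begin{proof}
Let $J=\lfloor d/5\rfloor+1\leq d$ and $\Pi(x)=\prod_{m=0}^4(x-2m)$. Let $P_m$ be the Taylor polynomial of $P$ at $2m$ of degree $J-1$. The function $P/\Pi^J$ vanishes at infinity, so it is the sum of its principal parts. For $|x|=10$ this gives
\[P(x)=\Pi(x)^J\sum_{m=0}^4\frac1{2\pi i}\oint_{|y-2m|=1/2}\frac{P_m(y)\,dy}{\Pi(y)^J(x-y)}.\]
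On the contours $|P_m|\leq2$, $|\Pi|\geq1$ and $|x-y|\geq1$. Hence $|P(x)|\leq5\cdot18^{5d}$, and Cauchy's estimates apply.
\end{proof}

\section{Rigidity Theorem for the Bidirectional Dynamics}

In the next three subsections $n\geq2$, $H$ is of fold type, $\tilde H$ is observable, and $h,k$ are homeomorphisms satisfying (\ref{conj}). We first show that $h$ is smooth on $\Sigma_-$ and $\Sigma_+$. From these restrictions we build a formal conjugacy, and then we compute its effect on $\omega$. The last subsection states the theorem and proves convergence.

\subsection{The Conjugacy on the Critical Hypersurface}

The set $\Sigma$ consists of the points where $p$ is not locally injective. Therefore $k$ maps $\Sigma,Z_1,Z_2$, and $h$ maps $\Sigma_\pm,N$, to their counterparts. Also $k$ conjugates $\sigma_p,\sigma_q,T$ to $\tilde\sigma_p,\tilde\sigma_q,\tilde T$.

We work in a small box $\{|s|,|w|<\epsilon',\ |t|<\epsilon\}$ on which $|s|+|\tau(s^2,w)|<\epsilon$, and we shrink it when needed. Orbits of $T$ move monotonically along lines, so
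\begin{equation}\label{iter}
k(T^m\zeta)=\tilde T^mk(\zeta)\qquad\text{whenever $\zeta$ and $T^m\zeta$ lie in the box.}
\end{equation}

\begin{lemma}\label{affine}
There are functions $c(w)\neq0$ and $\phi(w)$ such that
\[k(0,t,w)=(0,c(w)t,\phi(w)).\]
Moreover, $(\tilde s\circ k)/s$ tends to $c(w)$ as its argument tends to $(0,t,w)$ from outside $\Sigma$.
\end{lemma}

\begin{proof}
Let $\zeta_j\to\zeta=(0,t,w)$ with $\zeta_j\notin\Sigma$. Put $s_j=s(\zeta_j)$ and $\tilde s_j=\tilde s(k(\zeta_j))$. Both sequences are nonzero and tend to $0$.

Suppose that $|\tilde s_j/s_j|\to\infty$ along a subsequence. Choose integers $m_j$ with $2m_j\tilde s_j\to1$. Then $m_js_j\to0$, and (\ref{iter}) gives $k(\zeta)=k(\zeta)+(0,1,0)$ in the limit. This is impossible, so the ratios are bounded.

Let $c$ be a limit point of the ratios, and let $|t'|<\epsilon$. Choosing integers with $2m_js_j\to t'-t$, we obtain
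\[k(0,t',w)=k(\zeta)+(0,c(t'-t),0).\]
This identity determines $c$ and shows that it depends only on $w$. It is nonzero because $k$ is injective. Finally, $k(0,0,w)\in\tilde Z_1$.
\end{proof}

\begin{lemma}\label{smooth}
On $N$ we have
\begin{equation}\label{onN}
c\circ w=c\circ v=(\tilde\beta\circ h)/\beta,\qquad \tilde\Theta\circ h=\Theta .
\end{equation}
The functions $c,\phi$ and the restrictions of $h$ to $\Sigma_-$ and $\Sigma_+$ are smooth.
\end{lemma}

\begin{proof}
By Lemma \ref{affine}, in the first and second charts respectively,
\begin{equation}\label{onSigma}
h(0,a,w)=(0,c(w)a,\phi(w)),\qquad h(0,b,v)=(0,c(v)b,\phi(v)).
\end{equation}
Fix $z\in N$, and put $c_-=c(w(z))$ and $c_+=c(v(z))$. Approach $z$ along the integral curve of $X$, from the side $\eta>0$. These points lie in the image of $q$, so $(\tilde\eta\circ h)/\eta\to c_+^2$ by Lemma \ref{affine}. On the same curve $\eta=-\beta(z)a+o(a)$, and $\tilde\eta\circ h=-\tilde\beta(h(z))c_-a+o(a)$ by (\ref{onSigma}). This proves the first of the equations
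\[\tilde\beta(h(z))\,c_-=\beta(z)\,c_+^2,\qquad \tilde\beta(h(z))\,c_+=\beta(z)\,c_-^2 .\]
The second is obtained in the same way from $\xi$ on the integral curve of $Y$. Dividing, we find $c_-^3=c_+^3$. Hence $c_-=c_+=\tilde\beta(h(z))/\beta(z)$.

Now (\ref{onSigma}) gives $\tilde\theta\circ h=\theta$ and $h\circ\Phi=\tilde\Phi\circ h$ on $N$. This proves (\ref{onN}). By Lemma \ref{obs}, $h|_N=\tilde\Theta^{-1}\circ\Theta$ is smooth. So are $c$, $\phi$ and the maps (\ref{onSigma}).
\end{proof}

It follows that $\Theta$ is a smooth homeomorphism. By Sard's theorem, $D\Theta$ is invertible on a dense subset of $N$. Also $\theta\neq0$ on a dense open subset; here we use $n\geq2$. Since $\tau(0,v)=b=\beta\theta$ on $N$,
\begin{equation}\label{dense}
\tau(0,\cdot\,)\neq0\quad\text{on a dense open set.}
\end{equation}

\subsection{The Formal Conjugacy}

By Lemmas \ref{affine} and \ref{smooth}, the restriction of $h$ to $\Sigma_+$ has the following form in the \emph{first} charts:
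\[h(\xi,0,w)=\big(C(\xi,w)^2\xi,\ 0,\ \varphi(\xi,w)\big),\qquad C(0,w)=c(w),\]
with $C$ and $\varphi$ smooth. Define smooth maps
\[h_-(\xi,a,w)=(C^2\xi,Ca,\varphi),\qquad h_+=\tilde\Psi\circ h_-\circ\Psi^{-1},\qquad k_1(s,t,w)=(Cs,Ct,\varphi),\]
where in $k_1$ the functions are evaluated at $(s^2,w)$. Then $h_-=h$ on $\Sigma_-\cup\Sigma_+$, and
\begin{equation}\label{pm}
h_-\circ p=\tilde p\circ k_1,\qquad h_+\circ q=\tilde q\circ k_1,\qquad k_1\circ T=\tilde T\circ k_1 .
\end{equation}

\begin{lemma}\label{jets}
The difference $h_+-h_-$ is flat on $N$.
\end{lemma}

\begin{proof}
On $Z_1$ the maps $k$ and $k_1$ have the same composition with $\tilde p$. Their first components have the same sign by Lemma \ref{affine}. So they agree on $Z_1$, and by (\ref{iter}) on every $T^mZ_1$.

In the same way, write the restriction of $h$ to $\Sigma_-$ in the second charts as
\[h(\eta,\tau,v)=(C_2^2\eta,\ C_2\tau+e_2,\ \varphi_2),\]
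where $C_2,e_2,\varphi_2$ are smooth functions of $(\eta,v)$ and $C_2(0,v)=c(v)$. The map $k_2=(C_2s,C_2t+e_2,\varphi_2)$, with arguments $(s^2,w)$, agrees with $k$ on $Z_2$ and satisfies $k_2\circ T=\tilde T\circ k_2$. It therefore agrees with $k$ on every $T^mZ_2$.

Suppose that $\tau(0,w)\neq0$. For large $m$ the equation $(2m+1)s=-\tau(s^2,w)$ has a solution $s_m\neq0$, with $s_m\to0$. The point $(s_m,0,w)$ lies in $Z_1\cap T^mZ_2$, so $k_1=k_2$ there. Thus $(C,0,\varphi)=(C_2,e_2,\varphi_2)$ at the points $(s_m^2,w)$. By Rolle's theorem all derivatives in the first variable agree at $(0,w)$. By (\ref{dense}) this holds for all $w$. Consequently the map
\[h_2(\xi,a,w)=(C_2^2\xi,\ C_2a+e_2,\ \varphi_2),\]
written in the first charts with arguments $(\xi,w)$, differs from $h_-$ by a map flat on $\Sigma_-$.

We have $h=h_2$ on $p(T^mZ_2)$ and $h=h_+$ on $q(T^mZ_1)$. These sets have the equations
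\[(2m+1)^2\xi=(a-\tau(\xi,w))^2\qquad\text{and}\qquad(2m-1)^2\eta=b^2 .\]
By (\ref{dense}), neither right side vanishes on a dense subset of $N$. Near a point of that subset,
\[U=\xi/(a-\tau(\xi,w))^2,\qquad V=\eta/b^2\]
and $w$ are smooth coordinates. The difference $h_+-h_2$ vanishes whenever $U=i^{-2}$ and $V=j^{-2}$ with $i,j$ large and odd. Applying Rolle's theorem in $U$ and then in $V$, we see that it is flat on $\{U=V=0\}$. By continuity it is flat on all of $N$.
\end{proof}

\subsection{Symplectic Form}

Call a differential form $\gamma$ \emph{admissible} if $\Psi_*\gamma-\gamma$ is flat on $N$. The form $\omega$ is admissible. So is $\omega_-=h_-^*\omega$, by Lemma \ref{jets}, since $\Psi_*\omega_-=h_+^*\omega$.

\begin{lemma}\label{vanish}
Let $\gamma$ be a closed admissible form of positive degree. If $i_X\gamma$ is flat on $\Sigma_-$, then $\gamma$ is flat on $N$.
\end{lemma}

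\begin{proof}
The form $i_Y\Psi_*\gamma$ is flat on $\Sigma_+$. Hence $i_X\gamma$, $i_Y\gamma$ and their differentials $L_X\gamma$, $L_Y\gamma$ are flat on $N$. Since $X$ and $Y$ span a complement of $TN$, it suffices to prove that the pullback $\gamma_N$ of $\gamma$ to $N$ is zero. Indeed, $\gamma$ then vanishes at the points of $N$, and the two Lie derivatives raise its order of vanishing indefinitely.

The pullback of $\gamma$ to $\Sigma_-$ is closed and is annihilated by $\partial_a$. It therefore equals $w^*\gamma_0$ for some form $\gamma_0$. The pullback of $\Psi_*\gamma$ to $\Sigma_+$ is then $v^*\gamma_0$. Both restrict to $\gamma_N$, so $\Phi^*\gamma_N=\gamma_N$.

Call a function on $N$ \emph{null} if its Hamiltonian vector field on $N$ annihilates $\gamma_N$. Quotients of null functions with nonvanishing denominator are null, and so are compositions with $\Phi$. If $i_{X_F}\gamma=0$ at the points of $N$, then $F|_N$ is null, because the two Hamiltonian fields differ by a combination of $X$ and $Y$.

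The function $\beta|_N$ is null, since $X_\beta=\pm[X,Y]$ and $i_{[X,Y]}\gamma=L_Xi_Y\gamma-i_YL_X\gamma$.

Next consider $b$. The functions $a$ and $\eta$ define the same hypersurface, so $X_a$ is a multiple of $Y$ on $N$. Thus $i_{X_a}\gamma=0$ at the points of $N$. From $Xa=1$ we get $[X,X_a]=0$, and so $L_Xi_{X_a}\gamma=i_{X_a}L_X\gamma$ vanishes on $\Sigma_-$. Hence $i_{X_a}\gamma=0$ at all points of $\Sigma_-$. Applying $\Psi$, we find $i_{X_b}\Psi_*\gamma=0$ at all points of $\Sigma_+$. So $b|_N$ is null.

It follows that all components of $\Theta$ are null. Therefore $\gamma_N=0$ on the dense set where $D\Theta$ is invertible.
\end{proof}

\begin{lemma}\label{sympl}
The function $c$ is constant, and $h_-^*\omega-c^3\omega$ is flat on $N$.
\end{lemma}

\begin{proof}
Put $g=C^3$. Since $Dh_-X=C\tilde X$,
\begin{equation}\label{ix}
i_X\omega_-=C\,d(C^2\xi)=g\,d\xi+\tfrac23\,\xi\,dg .
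\end{equation}
On $\{\xi>0\}$ the contractions of $\omega$ and $\omega_-$ with $\sqrt\xi\,X$ are the differentials of $\frac23\xi^{3/2}$ and $\frac23g\xi^{3/2}$. So this vector field preserves both forms.

Define $F_j$ by $\omega_-^j\wedge\omega^{n-j}=F_j\,\omega^n$. Then $XF_j=0$ on $\{\xi>0\}$, and hence $XF_j$ is flat on $\Sigma_-$. Lemma \ref{vanish}, applied to $dF_j$, shows that each $F_j$ is constant on $N$. By (\ref{ix}), $(\omega_--g\omega)^n=0$ at the points of $N$. Thus the values of $g|_N$ are roots of one polynomial of degree $n$. By continuity $g(0,w)=c(w)^3$ is constant.

Let $\gamma=\omega_--c^3\omega$. By (\ref{ix}), $i_X\gamma$ vanishes on $\Sigma_-$. So $i_Y\Psi_*\gamma$ vanishes on $\Sigma_+$, and the restriction of $\gamma(X,Y)$ to $\Sigma_+$ is flat on $N$. Suppose that $g-c^3=\xi^jg_j(\xi,w)$ with $g_j$ smooth, as is true for $j=1$. Then (\ref{ix}) gives
\[\gamma(X,Y)=(1+\tfrac23j)\,\beta\,g_j\,\xi^j+O(\xi^{j+1}).\]
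Restricting to $\Sigma_+$, we get $g_j(0,w)=0$. By induction $g-c^3$ is flat on $\Sigma_-$, and so is $i_X\gamma$. Lemma \ref{vanish} completes the proof.
\end{proof}

\subsection{The Rigidity Theorem}

\begin{theorem}\label{main}
Let $n\geq2$. Let $H$ and $\tilde H$ be smooth Hamiltonians of fold type, at least one of them observable, and let $h$ be a topological conjugacy from $H$ to $\tilde H$.
\begin{enumerate}
\item[(i)] There is a formal conjugacy $\hat h$ from $H$ to $\tilde H$ with $\hat h^*\omega=\kappa\omega$ for a constant $\kappa\neq0$. Both Hamiltonians are observable, and they have the same eigenvalues.
\item[(ii)] If $H$ and $\tilde H$ are real analytic, then $\hat h$ converges. Its sum is an analytic conjugacy which agrees with $h$ on $\Sigma_-\cup\Sigma_+$.
\end{enumerate}
\end{theorem}

We do not assert that $h$ itself is smooth away from $\Sigma_-\cup\Sigma_+$.

\begin{proof}
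Suppose first that $\tilde H$ is observable. Let $\hat h$ be the common Taylor series of $h_-$ and $h_+$. Lemma \ref{sympl} gives $\hat h^*\omega=c^3\omega$. Hence $Dh_-(0)$ is invertible, and therefore so are $D\phi(0)$ and $Dk_1(0)$. By (\ref{pm}), $\hat h$ is a formal conjugacy, and at the origin
\[Dh_-\,(Dq-\mu Dp)=(D\tilde q-\mu D\tilde p)\,Dk_1 .\]
So the eigenvalues agree, and $Dk_1(0)$ maps eigenvectors to eigenvectors. It also maps $T_0\Sigma$ onto $T_0\tilde\Sigma$, so $H$ is observable. If instead $H$ is assumed observable, this argument for $h^{-1}$ shows that $\tilde H$ is observable too. This proves (i).

Now let the Hamiltonians be analytic. Then $\Sigma,\Sigma_\pm,N,Z_1,Z_2$ and $T$ are analytic, although the coordinates of Theorem \ref{melrose} need not be.

\smallskip
\emph{Step 1. The restrictions of $h$ to $\Sigma_\pm$ are analytic.}
Take analytic defining functions $\xi_1$ of $\Sigma_-$ and $s_1$ of $\Sigma$ with $\xi_1\circ p=s_1^2$. Write $s=\varrho s_1$, where $\varrho$ is smooth and nonzero, and identify $\Sigma$ with $\Sigma_-$ by $p$. There $d\xi=\varrho^2d\xi_1$, so $\partial_t=X=\varrho^2X_{\xi_1}$. At the points of $\Sigma$ we obtain
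\[DT-I=2\,ds\otimes\partial_t=2\varrho^3\,ds_1\otimes X_{\xi_1}.\]
Thus $\varrho|_\Sigma$ is analytic. So are $\partial_t|_\Sigma$, its images $X|_{\Sigma_-}$ and $Y|_{\Sigma_+}$, and $\beta|_N$.

The function $t|_\Sigma$ is the time along $\partial_t$ measured from $Z_1$, so it is analytic. It equals $b\circ q$ on $\Sigma$. The point $\Phi(z)$ is found by following $\partial_t$ from $p^{-1}(z)$ to $Z_2$ and applying $q$. Hence $\Theta$ is analytic, and likewise $\tilde\Theta$. By (\ref{onN}), $h|_N$ is analytic. By (\ref{onSigma}), $h$ carries the flows of $X$ on $\Sigma_-$ and $Y$ on $\Sigma_+$ to those of $c\tilde X$ and $c\tilde Y$. This proves the claim.

\smallskip
\emph{Step 2. Analytic coordinates.}
The covectors $d\xi=i_X\omega$ and $d\eta=i_Y\omega$ are analytic along $N$. Choose analytic defining functions $\xi_0,\eta_0$ of $\Sigma_-,\Sigma_+$ with
\[d\xi_0=\beta^{-2}d\xi,\qquad d\eta_0=\beta^{-2}d\eta\qquad\text{at the points of }N,\]
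and complete them to an analytic chart $(\xi_0,\eta_0,w_0)$. In the source take analytic coordinates in which $p=(s_0^2,t_0,w_0)$. Along $p^{-1}(N)$ we have $dt_0=-dt/\beta$, and we choose the sign of $s_0$ so that $ds_0=-ds/\beta$ there. Do the same for $\tilde H$.

From now on we use these analytic coordinates and \emph{drop the subscript $0$}. The shear becomes
\begin{equation}\label{Tan}
T(s,t,w)=\big(s+O(s^2),\ t+2s+O(|s|^2+|st|),\ w+O(s)\big),
\end{equation}
and $\tilde T$ has the same form. By Lemma \ref{jets}, $h_-$ and $h_+$ have a common expansion along $N$. It has the form
\[\hat h=(\xi E^1,\eta E^2,E^3),\qquad E=(E^1,E^2,E^3)=\sum_{i,j\geq0}E_{ij}(w)\,\xi^i\eta^j .\]
Our normalization and (\ref{onN}) give $E_{00}=(1,1,h|_N)$. The expansion of $k_1$ along $p^{-1}(N)$ is
\begin{equation}\label{khat}
\hat k=\big(s\sqrt{E^1},\ tE^2,\ E^3\big),\qquad\text{with $E$ evaluated at }(s^2,t,w).
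\end{equation}
Write
\[G=\hat h\circ p=\sum_{d\geq0}s^dP_d(t/s;w),\]
where $P_d$ is a vector polynomial of degree at most $d$ in its first argument. By (\ref{pm}),
\begin{equation}\label{GT}
G\circ T^m=\tilde p\circ\tilde T^m\circ\hat k .
\end{equation}

The same construction applies to $q$. Take source coordinates in which $q=(t_0,s_0^2,w_0)$, with $ds_0=ds/\beta$ along $q^{-1}(N)$ in the earlier notation. Then (\ref{Tan})--(\ref{GT}) hold for the \emph{same} series $E$, with the roles of $\xi,E^1$ and $\eta,E^2$ exchanged. The constants below are chosen to serve both constructions.

\smallskip
\emph{Step 3. A common domain for the coefficients.}
By Step 1, $\hat k(s,0,w)$ is analytic. Choose $\Delta_0>0$ so small that this map and $T^{\pm1}$ are holomorphic near the closed polydisc $\{s=t=0,\ |w|\leq\Delta_0\}$, and $\tilde T$ is holomorphic near its image. Since $T$ and $\tilde T$ fix these sets pointwise, each of their iterates is also holomorphic near them.

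Put $t=0$ in (\ref{GT}). By (\ref{Tan}), the coefficient of $s^d$ on the left is $P_d(2m;w)$ plus a linear differential expression in $P_0,\ldots,P_{d-1}$ with holomorphic coefficients. Take $m=0,\ldots,d$ and use induction on $d$. We find that each $P_d$, and hence each $E_{ij}$, is holomorphic near $\{|w|\leq\Delta_0\}$.

\smallskip
\emph{Step 4. Doubling the radius.}
Let $\|\cdot\|_\Delta$ be the supremum of the maximum norm over $\{|w|\leq\Delta\}$. Fix an integer $M\geq1$. No constant below depends on $M$. For $0<r\leq1$ and $\Delta_0/2\leq\Delta\leq\Delta_0$, consider the property
\[\mathcal P(r,\Delta):\qquad \|E_{ij}\|_\Delta\leq r^{-(i+j)}\quad\text{for }1\leq i+j\leq M .\]
We claim that there is $r_0>0$ such that $\mathcal P(r,\Delta)$ implies $\mathcal P(2r,\Delta-\sqrt r)$ whenever $r\leq r_0$ and $\Delta-\sqrt r\geq\Delta_0/2$.

Assume $\mathcal P(r,\Delta)$. Define $k_M$ by (\ref{khat}), keeping only the terms of $E$ with $i+j\leq M$. On the polydisc
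\begin{equation}\label{poly}
|s|\leq\epsilon_0\sqrt r,\qquad |t|\leq\epsilon_0^2r,\qquad |w|\leq\Delta
\end{equation}
the truncated series differs from $E_{00}$ by at most $\sum_{\nu\geq1}(\nu+1)\epsilon_0^{2\nu}$. So, if $\epsilon_0$ and $\Delta_0$ were fixed small enough, the five maps $\tilde p\circ\tilde T^m\circ k_M$, $0\leq m\leq4$, are holomorphic and bounded by $1$ there.

Let $L(s,t,w)=(s,t+2s,w)$ and $S_m=T^{-m}\circ L^m$. By (\ref{Tan}),
\[S_m=\big(s+O(s^2),\ t+O(|s|^2+|st|),\ w+O(s)\big).\]
Thus $S_m$ preserves the ideal $(s^2,t)$. Moreover, for a fixed small $\epsilon_1\in(0,1)$ and $\rho=\epsilon_1\sqrt r$, the maps $S_0,\ldots,S_4$ send
\[\{|s|\leq\rho,\ |t|\leq\rho^2,\ |w|\leq\Delta-\sqrt r\}\]
into (\ref{poly}). By (\ref{GT}),
\[G\circ L^m\equiv\tilde p\circ\tilde T^m\circ k_M\circ S_m\quad\text{modulo }(s^2,t)^{M+1}.\]
The coefficient of $s^{d-j}t^j$ on the left is $P_d^{(j)}(2m;w)/j!$. Cauchy's estimates give
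\[\big\|P_d^{(j)}(2m;\cdot\,)/j!\big\|_{\Delta-\sqrt r}\leq\rho^{-(d+j)}\qquad\text{if }d+j\leq2M,\ 0\leq m\leq4 .\]
By Lemma \ref{hermite}, if $d\geq1$ and $6d/5\leq2M$, then all coefficients of $P_d$ have norm at most $K^d\rho^{-6d/5}$.

Let $\nu=i+j$ satisfy $24\leq\nu\leq M$, and suppose that $i\leq j$. The components of $E_{ij}$ are coefficients of polynomials $P_d$ with
\[1\leq d\leq2i+j+2\leq\tfrac32\nu+2 .\]
For these degrees $6d/5\leq1.9\,\nu\leq2M$. Therefore
\begin{equation}\label{gain}
\|E_{ij}\|_{\Delta-\sqrt r}\leq\big(K^2\epsilon_1^{-1.9}\,r^{-0.95}\big)^\nu .
\end{equation}
If $i>j$, the construction with $q$ gives the same bound. For $r\leq r_0$ and $r_0$ small, the right side of (\ref{gain}) is at most $(2r)^{-\nu}$. By Step 3, we can also arrange that $\|E_{ij}\|_{\Delta_0}\leq(2r_0)^{-\nu}$ for the finitely many indices with $1\leq\nu<24$. This proves the claim.

Decrease $r_0$ so that $\sum_{j\geq0}\sqrt{2^{-j}r_0}\leq\Delta_0/2$. For a given $M$, Step 3 shows that $\mathcal P(2^{-j}r_0,\Delta_0)$ holds for some large $j$. Applying the claim $j$ times, we obtain $\mathcal P(r_0,\Delta_0/2)$. Since $M$ is arbitrary, $E$ converges, and so do $\hat h$ and $\hat k$. Their sums satisfy (\ref{conj}). On $\Sigma_\pm$ the sum of $\hat h$ and the analytic map $h=h_-$ have the same Taylor series, so they agree.
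\end{proof}

\section{Topological Moduli}

The proof also shows that no finite jet determines the topological type of an observable analytic Hamiltonian. Let $H$ be one, with $n\geq2$, and let $\xi_0,\eta_0$ be analytic defining functions of $\Sigma_-,\Sigma_+$. For an analytic germ $F$ on $(\R^{2n},0)$, let $\psi_F$ be the time-one map of the Hamiltonian vector field of $\xi_0^2\eta_0^2F$. It is tangent to the identity and fixes $\Sigma_-\cup\Sigma_+$ pointwise.

The relation parametrized by $(p,\psi_F\circ q)$ is Lagrangian and is tangent at the origin to that of $H$. It is therefore the dynamics of an analytic Hamiltonian $H_F$ with $H_F(0)=H(0)$. Its eigenvectors and critical hypersurface are those of $H$, so $H_F$ is observable. If $F$ vanishes to high order, so does $H_F-H$.

\begin{theorem}
The Hamiltonians $H_F$ and $H_{\tilde F}$ are topologically conjugate only if $F=\tilde F$.
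\end{theorem}

\begin{proof}
For $H_F$ use the first chart of $H$, and the second chart of $H$ composed with $\psi_F^{-1}$. Then $\Psi$ is replaced by $\psi_F\circ\Psi$, while $N$, $\Phi$, $\beta|_N$ and $\theta$ do not depend on $F$.

Let $h$ be a topological conjugacy from $H_F$ to $H_{\tilde F}$. By (\ref{onN}), it is the identity on $N$, and $c=1$. By (\ref{onSigma}), it is the identity on $\Sigma_-\cup\Sigma_+$. Hence $h_-$ is the identity and $h_+=\psi_{\tilde F}\circ\psi_F^{-1}$. By Lemma \ref{jets}, $\psi_F$ and $\psi_{\tilde F}$ have the same Taylor series. A formal vector field without constant or linear terms is determined by its time-one map. So $F=\tilde F$.
\end{proof}

\section{Application to Optimal Control}

Consider the problem of minimizing $\sum_{k\geq0}l(x_k,u_k)$ subject to $x^+=f(x,u)$, with smooth data
\[f=Ax+Bu+f^{[2]}(x,u)+\ldots,\qquad l=\tfrac12x'Qx+\tfrac12u'Ru+l^{[3]}(x,u)+\ldots\]
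The superscripts denote homogeneous terms. A quadratic cross term in $l$ can be removed by linear feedback without changing $H$. Assume that $Q\geq0$, $R>0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

The eigenvalues of (\ref{dyn}) are then the closed loop eigenvalues, which lie inside the unit circle, together with their reciprocals \cite{PLS80}. The Dynamic Programming Equations have a local solution, consisting of a cost $\pi$ and a feedback $u^*$. The forward orbits of (\ref{dyn}) that stay near the origin lie on the stable manifold $\lambda=\nabla\pi(x)$. They are the lifts of the orbits of the closed loop map $x\mapsto f(x,u^*(x))$; see \cite{Na03,MS96}.

\begin{theorem}
Let $n\geq2$. Suppose that the closed loop eigenvalues are distinct, that one of them is zero, and that $[A\ B]$ has rank $n$. Then $H$ is observable for all $(f^{[2]},l^{[3]})$ outside a finite union of proper linear subspaces.

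For such data, let a second problem satisfy the standing assumptions of this section, and let its Hamiltonian be of fold type and topologically conjugate to $H$. Then the two problems have the same closed loop eigenvalues. If both are analytic, their closed loop maps are smoothly conjugate.
\end{theorem}

\begin{proof}
The vectors $e_0=(r,0)$ and $e_\infty=(0,\ell)$ satisfy $Ar=0$ and $A'\ell=0$. The rank condition gives $B'\ell\neq0$, so we may normalize $r'r=\ell'BR^{-1}B'\ell=1$. The cubic part of $H$ is $y'f^{[2]}(x,u)+l^{[3]}(x,u)$ at $u=-R^{-1}B'y$.

Put $\Lambda_1=r'x$ and $\Lambda_2=\ell'BR^{-1}B'y=-\ell'Bu$. For every linear form $\Lambda(x,y)$, the product $\Lambda_1\Lambda_2\Lambda$ is a cubic part of this kind. For that choice,
\[D^3H(0)(e_0,e_\infty,\cdot\,)=\Lambda+\Lambda(e_0)\Lambda_1+\Lambda(e_\infty)\Lambda_2 .\]
As an operator on $\Lambda$, the right side is the identity plus a projection, so it is invertible. By (\ref{ddelta}), the linear map $(f^{[2]},l^{[3]})\mapsto d\delta(0)$ is onto. There are $2n$ lines of eigenvectors, and each excludes a proper linear subspace.

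The eigenvalues agree by Theorem \ref{main}(i). In the analytic case, the conjugacy of Theorem \ref{main}(ii) and its inverse preserve small forward orbits. It therefore restricts to a diffeomorphism of the stable manifolds, which conjugates the closed loop maps.
\end{proof}

For an example, take $l=\frac12(|x|^2+|u|^2)$ and
\[x_1^+=u_1+x_1(x_1-u_1+\varepsilon x_2),\qquad x_2^+=\alpha x_2+u_2,\qquad 0<\alpha<1 .\]
Then
\begin{align*}
H&=\tfrac12|x|^2+x_1(x_1+\varepsilon x_2)y_1+\alpha x_2y_2-\tfrac12(1-x_1)^2y_1^2-\tfrac12y_2^2,\\
d\delta(0)&=\alpha\,(2\,dx_1+\varepsilon\,dx_2+2\,dy_1).
\end{align*}
Here $e_0=\partial_{x_1}$ and $e_\infty=\partial_{y_1}$. The other two eigenvalues solve $\mu+1/\mu=\alpha+2/\alpha$, so they determine $\alpha$. Their eigenvectors are $\partial_{x_2}+(\alpha-\mu)\partial_{y_2}$. Thus $H$ is always of fold type, and it is observable exactly when $\varepsilon\neq0$.

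For $\varepsilon\neq0$, different values of $\alpha$ give different topological types. For $\varepsilon=0$, the dynamics is the product of a relation independent of $\alpha$ and a linear planar saddle with positive eigenvalues. All such saddles are topologically conjugate, so all values of $\alpha$ give the same topological type. Observability therefore cannot be omitted from Theorem \ref{main}.

Our results do not cover $n=1$ or a multiple zero eigenvalue. Nor do they cover the special problems with $f=f_0(x)+Bu$ and $l=l_1(x)+l_2(u)$, for which $\delta$ depends only on $x$ and $p$ is not a fold. For $\mathcal C^\infty$ data we have not decided whether the formal conjugacy can be realized by a smooth one.

\end{document}
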